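# Predicting Dynamic Difficulty with Two Antichains

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the wish for a shorter analysis of difficulty adjustment in games, we revisit the mistake bound that Missura and Gärtner proved for their algorithm POSM. Their proof covers the partially ordered set of difficulty settings by chains and constructs a weighted median on the heaviest chain. This note contributes $(i)$ a proof of the same bound, with the same constants, in which one union bound replaces that construction and gives the dependence on the width without Dilworth's theorem, and $(ii)$ as a by-product, the best possible constant in this step for every finite partially ordered set.

## 1 Introduction

A game that adapts to its player must choose a difficulty setting before it learns whether that setting suits the player. Missura and Gärtner [8] modelled this task as online learning on a partially ordered set. Their main theorem compares the mistakes of their algorithm POSM with those of the best fixed setting, however the player behaves.

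The work in the proof lies in showing that every mistake discounts a sizeable share of the algorithm's weight. In [8] this is done by constructing a setting with much weight both above and below it. We show that no such construction is needed. The prediction rule itself implies that every setting has little weight above it or little weight below it, and summing this information over two antichains bounds the total weight.

We recall the game (in Section 2), discuss the earlier proof and the ideas we borrow (in Section 3), and describe the algorithm (in Section 4). We then give the complete proof (in Section 5), which relies on no outside result. Finally, we examine how sharp the argument is on particular orders (in Section 6).

## 2 Formalisation

We use the model of [8]. The difficulty settings form a finite, non-empty partially ordered set $(\mathcal K,\succeq)$, in which larger means more difficult. In each round $t=1,\dots,T$:

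1. the *master* selects a setting $k_t\in\mathcal K$,
2. the *player* determines a hidden label for every setting, namely $+1$ ('too easy'), $0$ ('just right'), or $-1$ ('too difficult'), and
3. the *master* is told the label $o_t$ of $k_t$.

The labels may change arbitrarily between rounds. Within a round they agree with the order:

- every setting above a 'too difficult' one is 'too difficult', and
- every setting below a 'too easy' one is 'too easy'.

A round with $o_t\ne0$ is a *mistake*. An *antichain* is a set of pairwise incomparable settings, and the *width* of $\mathcal K$ is the largest size of an antichain. A *path*, or *chain*, is a totally ordered subset of $\mathcal K$. A *path cover* is a family $\mathcal C$ of paths with union $\mathcal K$.

## 3 Related Work

The closest work, and the only earlier proof of the theorem known to us, is [8]. (The problem is also the subject of Missura's dissertation [7], whose full text we have not consulted.) The proof in [8] fixes a path cover and introduces, for each chain, restricted versions of the algorithm's weight sums. It compares the restricted sums with the unrestricted ones, selects the heaviest chain by averaging, and proves that this chain has a weighted median. The result is a bound in terms of $|\mathcal C|$. Expressing its best case through the width additionally takes Dilworth's theorem [2], by which the smallest size of a path cover equals the width. Our proof uses none of these steps.

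We do keep the last step of [8], which compares the total weight with the weight of the best fixed setting. This is the Weighted Majority argument of Littlestone and Warmuth [6]. The combination of such weights with medians is also standard in noisy search, see for instance [3].

Our replacement rests on the textbook fact that the minimal elements of a finite ordered set form an antichain and that every element lies above one of them. The way we use it resembles the analysis of membership queries by Moshkov and by Hegedűs [5], surveyed in [1]. There, each query is labelled with its majority answer, and a small set of queries specifying that labelling shows that progress can be made. Here, two antichains play the part of the specifying set. We claim as our contribution only the resulting analysis of POSM.

## 4 Algorithm

The algorithm is that of [8], unchanged. It keeps a weight $w_t(k)>0$ for every setting and discounts the settings that the feedback shows to be unsuitable in the current round.

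---

**Algorithm 1** PARTIALLY-ORDERED-SET MASTER (POSM) [8]

---

Fix $\beta\in(0,1)$ and set $w_1(k)=1$ for all $k\in\mathcal K$. In round $t$:

1. For all $k$, compute $A_t(k)=\sum_{x\succeq k}w_t(x)$ and $B_t(k)=\sum_{x\preceq k}w_t(x)$.
2. Select any $k_t$ maximising $\min\{A_t(k),B_t(k)\}$ and receive $o_t$.
3. Set $w_{t+1}(x)=\beta w_t(x)$ if $o_t=+1$ and $x\preceq k_t$, or if $o_t=-1$ and $x\succeq k_t$. In all other cases set $w_{t+1}(x)=w_t(x)$.

---

We write $W_t=\sum_{x\in\mathcal K}w_t(x)$ for the total weight and $\mu_t=\min\{A_t(k_t),B_t(k_t)\}$ for the maximum attained in step 2.

## 5 Theory

Let $m$ count the mistakes of POSM in the $T$ rounds, and let $M$ count those of a best fixed setting $k^*$.

**Theorem 1** (Missura and Gärtner [8])**.** *If every antichain of $\mathcal K$ has at most $d$ elements, then*

$$
m\le\left\lfloor\frac{\ln|\mathcal K|+M\ln(1/\beta)}{\ln\frac{2d}{2d-1+\beta}}\right\rfloor .
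$$

An antichain meets each path at most once, so we may take $d=|\mathcal C|$ for any path cover $\mathcal C$. This gives the statement in [8]. Taking $d$ to be the width gives its strongest case directly.

**Proposition 1.1.** *In every round, $W_t\le 2d\mu_t$.*

*Proof.* Let $U=\{k\in\mathcal K: A_t(k)\le\mu_t\}$ and $D=\mathcal K\setminus U$. As $\mu_t$ is the maximum in step 2, every $k\in D$ has $B_t(k)\le\mu_t$. Each setting lies at or above a minimal element of $U$, or at or below a maximal element of $D$. The sets $\min U$ and $\max D$ of these elements are (possibly empty) antichains, so

$$
W_t\;\le\sum_{k\in\min U}A_t(k)+\sum_{k\in\max D}B_t(k)\;\le\;2d\mu_t . \tag{1}
$$

$\square$

*Proof (of Theorem 1).* Rounds without a mistake leave the weights unchanged. A mistake multiplies by $\beta$ the weights in a set of total weight $A_t(k_t)$ or $B_t(k_t)$. Both are at least $\mu_t$, so by (1),

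$$
W_{t+1}\le W_t-(1-\beta)\mu_t\le\frac{2d-1+\beta}{2d}\,W_t .
$$

Since the labels agree with the order, $k^*$ is discounted only in rounds in which it is not 'just right', and there are $M$ of these. Hence

$$
\beta^M\le w_{T+1}(k^*)\le W_{T+1}\le|\mathcal K|\left(\frac{2d-1+\beta}{2d}\right)^m .
$$

Taking logarithms and using that $m$ is an integer gives the bound. $\square$

## 6 Examples

The proof of Theorem 1 is complete. In this section we show that counting the terms in (1) yields the exact constant for each order, and we evaluate that constant on some examples.

### 6.1 Arbitrary Orders

A *directed cut* (compare [4]) splits $\mathcal K$ into an upward closed set $U$ and its complement $D$, either of which may be empty. Call $\min U\cup\max D$ the *border* of the cut, and let $b$ be the largest size of a border. Then $b\le\min\{2d,|\mathcal K|\}$. For arbitrary positive weights on $\mathcal K$, define $A$, $B$, $W$, and $\mu=\max_k\min\{A(k),B(k)\}$ as before.

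**Proposition 2.** *The least constant $c$ such that $W\le c\mu$ for all positive weights on $\mathcal K$ is $b$. Moreover, Theorem 1 holds with $b$ in place of $2d$.*

*Proof.* The set $U=\{k:A(k)\le\mu\}$ is upward closed, because $A$ does not increase as we move up the order. The two sums in (1) therefore have at most $b$ terms in total, and $W\le b\mu$. Using this inequality in the proof of Theorem 1 gives the second claim.

Conversely, take a directed cut $(U,D)$ whose border has $b$ elements. Give these weight $1$ and all other settings weight $\varepsilon>0$. If $k\in U$, then every $x\succ k$ is a non-minimal element of $U$ and so lies outside the border. Thus $A(k)\le1+\varepsilon|\mathcal K|$. Symmetrically, $B(k)\le1+\varepsilon|\mathcal K|$ for $k\in D$. It follows that $W/\mu\ge b/(1+\varepsilon|\mathcal K|)$, and the right-hand side tends to $b$ as $\varepsilon\to0$. $\square$

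The optimality here concerns the inequality for a single round. We do not claim that the resulting mistake bound is optimal.

### 6.2 Chains, Grids, and Antichains

The experiments in [8] use chains and square grids. On a chain with at least two settings, the width is $1$ and $b=2$, so the constant in Proposition 1.1 is exact.

On the grid $\{1,\dots,n\}^2$ with the coordinatewise order, the width is $n$, and the only antichain of size $n$ is $\{(i,j):i+j=n+1\}$. A border consists of two disjoint antichains, so it has at most $2n-1$ elements. The cut with $U=\{(i,j):i+j\ge n+1\}$ attains this, and hence $b=2n-1$.

If $\mathcal K$ is itself an antichain of $d$ settings, then $b=d$, which halves the constant.

## 7 Conclusions

We proved the mistake bound of Missura and Gärtner for their algorithm, for every finite order and every $\beta\in(0,1)$. The single inequality (1) takes the place of the path cover, the sums restricted to chains, the heaviest chain, the weighted median, and Dilworth's theorem. The same inequality identifies the largest border of a directed cut as the exact constant for one round. We leave open how closely this parameter describes the worst case of POSM over many rounds.
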